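# Generating Molecular Ground States by Superposition: Sharp Training Set Sizes for the Coulomb Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model for a potential energy surface is trained on ground states at a few nuclear geometries and must produce ground states at all the others. We determine how many training states this takes for the exact Coulomb Hamiltonian, when the model superposes its training states in a fixed frame. Fix any neutral or positively charged molecule, and a compact region of geometries in which the nuclei stay apart and each can move in three dimensions. We prove that $\Theta(1/\epsilon)$ training states are necessary and sufficient for energy error $\epsilon$ throughout the region. For infidelity $\epsilon$, the number is $\epsilon^{-3/5}$ up to logarithms. We identify the power of the logarithm when the nuclei move independently and the ground level has constant multiplicity. The constants depend on the molecule and the region, but the powers of $\epsilon$ do not depend on the number of atoms or electrons. These powers need no gap assumption, so conical intersections are allowed, and a simple online training rule attains them. The proof rests on a regularity theorem showing that the cusps at different nuclei separate as a tensor product.

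## I. INTRODUCTION

Many questions in quantum chemistry concern a whole potential energy surface (PES). Reaction rates, vibrational spectra and molecular dynamics all require the electronic ground state at many nuclear geometries. Each of these states is expensive to prepare, and the geometries of $M$ atoms form a space of dimension $3M$.

Ceroni et al. [1] proposed to reduce this cost with a generative model trained on ground states at a few geometries. In their simulations, a handful of training states sufficed. They also gave a lower bound for extrapolation across an avoided crossing, and asked for an online rule for choosing training points. Their work raises a basic question: how much data does an actual molecule need, and how does this depend on the dimension of its PES?

We answer this question for models that superpose their training states. Such models are known as eigenvector continuation or reduced basis methods [2–4]. We use the many-electron Coulomb Hamiltonian with no basis set, for a fixed neutral or positively charged molecule on a compact region of geometries. Suppose that every nucleus moves in $d\le3$ directions. The optimal number of training states is then

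$$\Theta(\epsilon^{-d/3})\ \text{ for energy error }\epsilon,\qquad \widetilde\Theta(\epsilon^{-d/5})\ \text{ for infidelity }\epsilon ,$$

where the tilde hides logarithms. The exponent is set by the motion of one nucleus, however many nuclei there are. For comparison, a uniform grid in $3M$ dimensions with the same finest spacing, $\epsilon^{1/3}$, has $\epsilon^{-M}$ points. Level crossings do not affect the exponents. They are determined by the cusps of the wavefunction, which travel with the nuclei.

Existing convergence analyses of eigenvector continuation expand the eigenvector in a power series in the parameters [5–7]. Moving cusps rule this out. Dalery et al. [8] proved that they force algebraic convergence in a model with one electron, one spatial dimension and delta-function nuclei. For the many-electron problem, the closest results are Sobolev's law $\lambda_n\sim Cn^{-8/3}$ for the one-particle density matrix [9] and Yserentant's mixed regularity in the electronic coordinates [10]. Both concern a single geometry. We are not aware of an earlier sharp rate for a many-electron molecule with moving nuclei.

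Our proofs use Hunziker's coordinate distortion [11], the cluster translations of Fournais et al. [12], and the counting arguments of sparse grids [13]. Greedy selection is known to preserve algebraic rates [14]. Our online version uses the determinant argument familiar from linear bandits [15]. The main new ingredient is Theorem 1, which controls the cusps at all nuclei simultaneously.

Two restrictions should be kept in mind. First, our constants depend on the molecule and may grow exponentially or faster with its size. Second, the lower bounds do not cover every generative model. We extend them to two further classes, but a model that deforms space to follow the nuclei can avoid them.

We define the model in Sec. II and prove the regularity theorem in Sec. III. Sec. IV bounds the number of training states and shows how to choose them. Sec. V proves the lower bounds and derives the decay of the electron–nuclear entanglement spectrum.

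## II. A GENERATIVE MODEL BASED ON SUPERPOSITION

Consider $M$ nuclei with charges $Z_I>0$ at positions $R=(R_1,\dots,R_M)$, and $N$ electrons with $1\le N\le\sum_IZ_I$. In suitable units,

$$H(R)=\sum_{i=1}^N\Big(-\Delta_i-\sum_{I=1}^M\frac{Z_I}{|x_i-R_I|}\Big)+\sum_{i<j}\frac1{|x_i-x_j|}. \tag{1}$$

This operator acts on the antisymmetric functions in $L^2(\mathbb R^{3N};\mathbb C^{2^N})$. We write $\mathcal H^k$ for the Sobolev spaces, with no symmetry imposed, and $\mathrm{dist}_k$ for distance in $\mathcal H^k$. Thus $\mathcal H^0=L^2$.

The operator $H(R)$ is self-adjoint on the antisymmetric part of $\mathcal H^2$, and its eigenfunctions are bounded and continuous [16]. The bottom of its spectrum, $E(R)$, is an isolated eigenvalue of finite multiplicity [17].

The geometries range over a set $\Omega$, the closure of a nonempty bounded open subset of an affine subspace $L\subseteq\mathbb R^{3M}$ of positive dimension. No two nuclei coincide in $\Omega$. For example, $L$ may be all of $\mathbb R^{3M}$, a space of vibrational modes with rigid motions removed, or a single bond stretch.

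Let $L_I\subseteq\mathbb R^3$ be the space of displacements of nucleus $I$ within $L$, and put

$$d_I=\dim L_I,\qquad d=\max_Id_I\in\{1,2,3\}.$$

Let $\mathcal G$ be the set of normalized ground states at all geometries in $\Omega$. Positive constants $C$ and $c$ may depend on the molecule, on $\Omega$ and on fixed auxiliary choices, but never on $\epsilon$.

Given training states $\psi_1,\dots,\psi_n\in\mathcal G$, the model outputs the normalization of $v=\sum_ja_j\psi_j$, with coefficients that depend on the requested geometry. Let $\psi$ be a ground state there. If $\|v-\psi\|^2\le\epsilon$, the infidelity is at most $\epsilon$. If $\|v-\psi\|_{\mathcal H^1}^2\le\epsilon\le1/4$, the energy error is at most $C\epsilon$, because

$$\langle v,(H-E)v\rangle=\langle v-\psi,(H-E)(v-\psi)\rangle\le C\|v-\psi\|^2_{\mathcal H^1}. \tag{2}$$

We therefore study approximation in $\mathcal H^k$, with $k=0$ for fidelity and $k=1$ for energy. For a set $\mathcal F$, let $w_k(\mathcal F,\epsilon)$ be the least dimension of a subspace $V$ such that $\mathrm{dist}_k(f,V)^2\le\epsilon$ for all $f\in\mathcal F$.

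**Definition 1.**

- A nucleus is *leading* if $d_I=d$.
- A set $S$ of nuclei *moves independently* if every element of $\prod_{I\in S}L_I$ is realized by a displacement within $L$. A single nucleus always does.
- A ground state $\psi$ at $R$ *touches* $S=\{I_1,\dots,I_s\}$ if $s\le N$ and $\psi(R_{I_1},\dots,R_{I_s},x_{s+1},\dots,x_N)$ is not identically zero.
- A geometry is *regular* if it is interior to $\Omega$ in $L$ and the ground multiplicity is constant near it in $L$.

The multiplicity is upper semicontinuous, so regular geometries are dense in $\Omega$.

Let $m$ be the largest size of a set of leading nuclei touched by a ground state at some geometry in $\Omega$. Set $m=1$ if there is no such set. Then $1\le m\le\min(M,N)$. Our rates are

$$\nu_1(\epsilon)=\epsilon^{-d/3},\qquad \nu_0(\epsilon)=\epsilon^{-d/5}\,[\log(2+1/\epsilon)]^{(m-1)(1+d/5)}. \tag{3}$$

Both satisfy

$$\nu_k(t\epsilon)\le t^{-1/5}\nu_k(\epsilon)\quad(t\ge1),\qquad \nu_k(\epsilon/2)\le C\nu_k(\epsilon). \tag{4}$$

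## III. REGULARITY IN THE NUCLEAR COORDINATES

When a nucleus moves, it carries the nearby electrons with it. This motion is generated by their total momentum, so we need the distribution of that momentum. We begin with one nucleus.

### A. A Single Nucleus

Consider a fixed number of electrons and a nucleus of charge $Z\ge0$ at the origin. We impose no symmetry and suppress spin. With $V_{ee}$ the electron repulsion, let

$$A=-\Delta+V_{ee}-Z\sum_i|x_i|^{-1}+\text{const},$$

where the constant makes $A\ge1$. Let $X^s$ be the Hilbert space with norm $\|A^{s/2}u\|$. Interpolation and duality give $X^s=\mathcal H^s$ for $|s|\le2$. Hence $X^3=\{u\in\mathcal H^2:Au\in\mathcal H^1\}$.

Put $\Lambda=(1-\Delta)^{1/2}$, $P=-i\sum_i\nabla_i$ and $\langle p\rangle=(1+|p|^2)^{1/2}$. Let $t_i$ be restriction to $x_i=0$, which is bounded from $\mathcal H^s$ to $L^2$ for $s>3/2$. Let $t=(t_i)_i$, and define

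$$B=4\pi Z\Lambda^{-4}t^*,\qquad K=Bt.$$

The operator $K$ extracts the nuclear cusp. For one electron, $Ku=\frac Z2u(0)e^{-|x|}$.

**Lemma 1.**

(a) *For $|s|\le3$, multiplication by $\theta$ is bounded on $X^s$, with norm at most $C\|\theta\|_{C^3}$.*

(b) *For $0\le s\le3$, each first derivative is bounded from $X^s$ to $X^{s-7/4}$.*

(c) *The operator $\langle P\rangle\Lambda^2(1-K)$ is bounded from $X^3$ to $L^2$.*

*Proof.* For $s=3$, part (a) follows from $A\theta u=\theta Au-2\nabla\theta\cdot\nabla u-(\Delta\theta)u$. Duality and interpolation give the other values of $s$.

For a Schwartz function $u$,

$$\Lambda^2\frac{u}{|x_i|}=4\pi t_i^*t_iu+\frac{\Lambda^2u}{|x_i|}+\frac{2x_i\cdot\nabla_iu}{|x_i|^3}.$$

Pair the last two terms with $\phi\in\mathcal H^1$ and apply Hardy's inequality to $\phi$ and to $\nabla_iu$. This bounds their $\mathcal H^{-1}$ norms by $C\|u\|_{\mathcal H^2}$. By density, every $u\in\mathcal H^2$ satisfies

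$$\frac u{|x_i|}=4\pi\Lambda^{-2}t_i^*t_iu+r_i,\qquad \|r_i\|_{\mathcal H^1}\le C\|u\|_{\mathcal H^2}. \tag{5}$$

Since $t_i^*$ maps $L^2$ to $\mathcal H^{-7/4}$, multiplication by $|x_i|^{-1}$ maps $\mathcal H^2$ to $\mathcal H^{1/4}$. After a rotation of coordinates, the same holds for $|x_i-x_j|^{-1}$. Thus $X^3\subset\mathcal H^{9/4}$, and first derivatives map $X^3$ to $X^{5/4}$. They also map $X^0$ to $X^{-1}\subset X^{-7/4}$. Interpolation proves (b).

For (c), note that $\|Ku\|_{\mathcal H^2}\le C\|u\|_{\mathcal H^2}$. By Eq. (5), $(\Lambda^2+V_{ee})u=\Lambda^2Ku+g$ with $\|g\|_{\mathcal H^1}\le C\|u\|_{X^3}$. Therefore

$$(\Lambda^2+V_{ee})(u-Ku)=g-V_{ee}Ku .$$

The operator $\langle P\rangle$ commutes with $V_{ee}$, and Hardy's inequality gives

$$\|V_{ee}\langle P\rangle Ku\|\le C\|\langle P\rangle Ku\|_{\mathcal H^1}\le C\|Ku\|_{\mathcal H^2}.$$

Finally, $(\Lambda^2+V_{ee})^{-1}$ commutes with $\langle P\rangle$ and maps $L^2$ to $\mathcal H^2$. ∎

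Now fix a subspace of $\mathbb R^3$ of dimension $d'$. Let $Q$ be the component of $P$ in this subspace, in orthonormal coordinates. Divide $\mathbb R^{d'}$ into shells: shell $0$ is $[-1,1)^{d'}$, and shell $j\ge1$ is $[-2^j,2^j)^{d'}\setminus[-2^{j-1},2^{j-1})^{d'}$. Let $\Pi_j$ be the spectral projection of $Q$ onto shell $j$. If $d'=0$, then $\Pi_0=1$.

**Lemma 2.** *For $k\in\{0,1\}$,*

$$\|\Pi_j\Lambda^kB\|^2\le C2^{-(5-2k)j},\qquad \|\Pi_j\Lambda^k(1-K)\|^2_{X^3\to L^2}\le C2^{-(6-2k)j}. \tag{6}$$

*If $Z>0$ and $d'\ge1$, the operators $2^{(5-2k)j}(\Pi_j\Lambda^kB)^*(\Pi_j\Lambda^kB)$ converge weakly to a positive multiple of the identity as $j\to\infty$.*

*Proof.* Let $p_i'$ denote all momenta except $p_i$. Up to a constant factor, the Fourier transform of $\Lambda^kBf$ is

$$\langle p\rangle^{k-4}\sum_i\hat f_i(p_i'). \tag{7}$$

Split $p_i$ into $p_i^\parallel$, in the chosen subspace, and $p_i^\perp$. When $Q$ lies in shell $j$, we have $\langle p\rangle\ge c(2^j+|p_i^\perp|)$. Hence

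$$\int\langle p\rangle^{2k-8}\,dp_i^\perp\le C2^{-(5-2k+d')j}, \tag{8}$$

with no integration if $d'=3$. Integrating over $p_i^\parallel$ gives the first bound. The second follows from Lemma 1(c), since $\Lambda^{k-2}\langle P\rangle^{-1}\le C2^{-(3-k)j}$ on shell $j$.

For the limit, the first bound lets us assume that each $\hat f_i$ has compact support. For large $j$, the terms of Eq. (7) then have disjoint supports on shell $j$, because only $p_i$ is large in term $i$. Rescaling $p_i$ by $2^j$ shows that $2^{(5-2k)j}\|\Pi_j\Lambda^kBf\|^2\to\gamma\sum_i\|f_i\|^2$, with $\gamma>0$ independent of $f$. Polarization completes the proof. ∎

### B. Many Nuclei

Fix $R^0\in\Omega$ and write $h=R-R^0$. We use the following result.

**Hunziker's theorem [11].** *Let $\xi_I\in C_c^\infty(\mathbb R^3)$ be real, with $\xi_I(R_J^0)=\delta_{IJ}$. Put $F_R(x)=x+\sum_I\xi_I(x)h_I$, and for small $h$ define the unitary*

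$$(U_Rf)(x_1,\dots,x_N)=\prod_i|\det DF_R(x_i)|^{1/2}\,f(F_R(x_1),\dots,F_R(x_N)).$$

*Then $U_RH(R)U_R^{-1}$ is analytic in $R$ near $R^0$, as a bounded operator from $\mathcal H^2$ to $L^2$.*

Let $\mathcal P(R)$ be the spectral projection of $H(R)$ onto a small interval around $E(R^0)$. For $R$ near $R^0$, it has constant rank and its range contains every ground state. Choose antisymmetric $f_\alpha\in C_c^\infty$ such that the vectors

$$\phi_\alpha(R)=\mathcal P(R)f_\alpha$$

form a basis of this range at $R^0$, and hence nearby. For every choice of the $\xi_I$, the Riesz formula shows that $U_R\phi_\alpha(R)$ is a smooth function of $R$ with values in $L^2$. Moreover,

$$H(R)\phi_\alpha(R)=\sum_\beta e_{\alpha\beta}(R)\phi_\beta(R) \tag{9}$$

with smooth coefficients. Every normalized ground state near $R^0$ is a combination of the $\phi_\alpha(R)$ with bounded coefficients. We will not need these coefficients to be continuous, which is why crossings cause no difficulty.

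Next we sort the electrons into separated groups. Let $r$ be a quarter of the least distance between nuclei in $R^0$. Take a finite smooth partition of unity on $\mathbb R^3$ of the following form. One function is supported at distance at least $r/2$ from all nuclei. Each other function is supported where the distance to some nucleus lies in a closed subinterval of $[0,r]$ of length at most $r/(4N)$.

The products $\chi$ of $N$ such functions, one for each electron, form a finite partition of unity on $\mathbb R^{3N}$. We call them *patches*.

The intervals of one patch have total length at most $r/4$, so they all miss some interval $[r_1,r_2]\subset(0,r/2)$ with $r_1<r_2$. The electrons therefore split into groups $G_0,\dots,G_M$ such that $\chi$ is supported in

$$O=\big\{|x_i-R_I^0|<r_1\text{ for }i\in G_I,\ I\ge1;\quad \min_I|x_i-R_I^0|>r_2\text{ for }i\in G_0\big\},$$

at positive distance from the complement of $O$.

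Apply Sec. III A to each group $G_I$ with $I\ge1$, using the nucleus at $R_I^0$ and the subspace $L_I$. Apply it to $G_0$ with $Z=0$. We mark the resulting objects with the index $I$. For an empty group, set $X_I^s=\mathbb C$, $A_I=\Lambda_I=1$ and $P_I=t_I=K_I=0$. Define

$$X^{\mathbf s}=\bigotimes_{I=0}^MX_I^{s_I},\qquad X=X^{(3,\dots,3)},\qquad \tau_R=\exp\Big(-i\sum_{I=1}^Mh_I\cdot P_I\Big).$$

The unitary $\tau_R$ translates each group together with its nucleus.

**Theorem 1 (Simultaneous Regularity at All Nuclei).** *For every patch $\chi$ and every $\alpha$, the function $u_\alpha(R)=\tau_R^{-1}\chi\phi_\alpha(R)$ is smooth near $R^0$ with values in $X$.*

*Proof.* Put $v_\alpha=\tau_R^{-1}\phi_\alpha$ and $A=\sum_IA_I$. On $O$, different groups are separated, and each group is separated from all nuclei other than its own. For small $h$ we thus have

$$\tau_R^{-1}H(R)\tau_R=A+W(x,R)\quad\text{on }O,$$

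where $W$ is smooth with bounded derivatives.

Call a function of $(x,R)$ *admissible* if it is smooth, has bounded derivatives of every order, and is supported at positive distance from the complement of $O$. Multiplication by such a function is bounded on $X^{\mathbf s}$ when all $|s_I|\le3$, and it depends smoothly on $R$. To see this, expand the function in a Fourier series in the variables of $G_1,\dots,G_M$, in which it has compact support. After inserting a fixed cutoff for each group, each term is a product of functions of the separate groups. The series converges rapidly, so Lemma 1(a) applies term by term.

We prove by induction that $\theta v_\alpha$ is smooth with values in $X^{\mathbf s}$, for all $\alpha$ and all admissible $\theta$. We start at $\mathbf s=0$ and raise one index at a time by $1/4$, until all indices equal $3$.

For the base case, take $\xi_I$ equal to $1$ on $B(R_I^0,r_1)$ and supported in $B(R_I^0,r_2)$. Then $\theta v_\alpha=\theta U_R\phi_\alpha$, which is smooth in $L^2$.

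For the inductive step, take an admissible $\theta'$ equal to $1$ near the support of $\theta$. Eq. (9) gives

$$A\theta v_\alpha=\sum_\beta\theta e_{\alpha\beta}\,\theta'v_\beta-(\theta W+\Delta\theta)\,\theta'v_\alpha-2\sum_I\nabla_I\theta\cdot\nabla_I(\theta'v_\alpha),$$

where $\nabla_I$ acts on $G_I$. By the inductive hypothesis and Lemma 1(b), each term on the right is smooth in a space obtained from $X^{\mathbf s}$ by lowering one index $s_I$ by $7/4$.

The operators $A_I$ commute, so $A_I^{7/8}A_J^{1/8}A^{-1}$ is bounded for all $I$ and $J$. Applying $A^{-1}$ therefore restores $s_I$ and raises any chosen $s_J$ by $1/4$. This completes the induction.

The theorem follows on taking $\theta=\tau_R^{-1}\chi\tau_R$, which is admissible for small $h$. ∎

For a set $S$ of nuclei, let $t_S=\prod_{I\in S}t_I$, and define $B_S$ and $K_S=B_St_S$ in the same way. The operator $t_S$ is bounded from $X$ to $L^2$. By mollification, it agrees with pointwise restriction on bounded continuous functions. Using antisymmetry, a ground state $\psi$ at $R$ near $R^0$ touches $S$ exactly when $t_S\tau_R^{-1}\chi\psi\ne0$ for some patch.

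## IV. TRAINING DATA COMPLEXITY

We first construct a subspace that approximates every ground state. We then show that a span of training states does as well, up to a constant factor in the dimension.

### A. Approximating the Family of Ground States

We use a simple summation rule. Suppose every element of $\mathcal F$ has the form $\sum_{\ell\ge1}\ell^{-10}f_\ell$ with $f_\ell\in\mathcal F_\ell$. Adding the approximating subspaces and using $\sum_\ell\ell^{-2}<2$ gives

$$w_k(\mathcal F,4\epsilon)\le\sum_\ell w_k(\mathcal F_\ell,\ell^{16}\epsilon). \tag{10}$$

By Eq. (4), a uniform bound $w_k(\mathcal F_\ell,\cdot)\le C\nu_k$ then implies a bound of the same form for $\mathcal F$.

**Theorem 2 (Dimension of the Ground State Family).** *For $k\in\{0,1\}$ and all $\epsilon>0$, $w_k(\mathcal G,\epsilon)\le C\nu_k(\epsilon)$.*

*Proof.* Cover $\Omega$ by finitely many small balls to which Theorem 1 applies. It suffices to treat one ball and one patch. For $S\subseteq\{1,\dots,M\}$, put $T_S=K_S\prod_{I\notin S}(1-K_I)$. These operators sum to the identity.

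If $S$ contains more than $m$ leading nuclei, then $T_S\tau_R^{-1}\chi\psi=0$ for every ground state $\psi$ at $R\in\Omega$. We discard these terms and only then expand $\psi$ in the $\phi_\alpha(R)$. It remains to bound $w_k$ for each family

$$R\mapsto\tau_RTu_\alpha(R). \tag{11}$$

For $k=0$ we take $T=T_S$, where $S$ has at most $m$ leading nuclei. For $k=1$ we simply take $T=1$.

*Step 1: block estimates.* For $\mathbf j\in\mathbb N_0^M$, let $\Pi_{\mathbf j}$ project onto the block where each $Q_I$ lies in shell $j_I$. This block is a union of at most $C2^{\sum_Id_Ij_I}$ unit lattice cubes in the space of $Q=(Q_1,\dots,Q_M)$. Taking tensor products in Eq. (6) gives $\|\Pi_{\mathbf j}Tu\|_{\mathcal H^k}\le Cb_{\mathbf j}\|u\|_X$, where

$$b_{\mathbf j}^2=2^{-\sum_I\sigma_Ij_I}\quad(k=0),\qquad b_{\mathbf j}^2=2^{2|\mathbf j|_\infty-5|\mathbf j|_1}\quad(k=1).$$

Here $\sigma_I=5$ for $I\in S$ and $\sigma_I=6$ otherwise. For $k=1$ we used $\|f\|_{\mathcal H^1}^2\le\sum_{I=0}^M\|\Lambda_If\|^2$.

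*Step 2: counting.* Let $k=0$, and let $S'$ be the set of leading nuclei in $S$. Put $\vartheta_I=1$ on $S'$. Off $S'$ we have $d_I/d<\sigma_I/5$, and we choose $\vartheta_I$ strictly between these two numbers. Given $J\ge1$, keep the blocks with $\sum_I\vartheta_Ij_I\le J$.

Fix the indices off $S'$, and let $y=\sum_{I\notin S'}\vartheta_Ij_I$. Summing over the indices in $S'$ bounds the number of kept cubes and the sum of the discarded $b_{\mathbf j}^2$ by

$$CJ^{m-1}2^{d(J-y)}\prod_{I\notin S'}2^{d_Ij_I}\qquad\text{and}\qquad CJ^{m-1}2^{-5(J-y)}\prod_{I\notin S'}2^{-\sigma_Ij_I},$$

respectively. By the choice of $\vartheta_I$, both are summable over the remaining indices. In total we keep at most $CJ^{m-1}2^{dJ}$ cubes and discard weight at most $CJ^{m-1}2^{-5J}$.

For $k=1$, keep the blocks with $\frac43|\mathbf j|_1-\frac13|\mathbf j|_\infty\le J$. Let $y$ be the sum of all indices except a largest one. Summing over that largest index bounds the two quantities by

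$$C2^{d(J-4y/3)}2^{dy}\qquad\text{and}\qquad C2^{-3(J-4y/3)}2^{-5y}.$$

Both are again summable. We keep at most $C2^{dJ}$ cubes and discard weight at most $C2^{-3J}$.

In either case, a suitable $J$ keeps at most $C\nu_k(\epsilon)$ cubes and discards weight at most $\epsilon$.

*Step 3: one vector per cube.* Let $\mathcal B$ be the Banach space with norm $\sup_{\mathbf j}\|\Pi_{\mathbf j}z\|_{\mathcal H^k}/b_{\mathbf j}$. Split $Q=\lfloor Q\rfloor+\{Q\}$ into integer and fractional parts. For $R\in L$, the vector in Eq. (11) equals

$$e^{-ih\cdot\lfloor Q\rfloor}z(h),\qquad z(h)=e^{-ih\cdot\{Q\}}Tu_\alpha(R).$$

The components of $\{Q\}$ are bounded on $\mathcal B$, so $z$ is smooth in $\mathcal B$ by Theorem 1. Multiply it by a cutoff equal to $1$ on our ball, expand in a Fourier series in $h$, and enumerate the frequencies by size. On the ball this gives

$$z(h)=\sum_{\ell\ge1}\ell^{-10}e_\ell(h)z_\ell,\qquad |e_\ell|=1,\quad\|z_\ell\|_{\mathcal B}\le C.$$

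The operator $e^{-ih\cdot\lfloor Q\rfloor}$ is a scalar on each unit cube $\square$. Hence the span of the vectors $1_\square(Q)z_\ell$, over the kept cubes, approximates $e^{-ih\cdot\lfloor Q\rfloor}z_\ell$ for every $h$. The blocks are orthogonal in $\mathcal H^k$, so the squared error is at most $C\epsilon$. Eq. (10) completes the proof. ∎

### B. Choosing the Training States

Fix $k$ and $\epsilon$. We say that $\psi_1,\dots,\psi_n$ *cover* $\psi$ if

$$\min_{a\in\mathbb C^n}\Big(\big\|\psi-\textstyle\sum_ja_j\psi_j\big\|_{\mathcal H^k}^2+\epsilon\|a\|_2^2\Big)\le\epsilon. \tag{12}$$

A covered state is approximated with squared error at most $\epsilon$, using coefficients with $\|a\|_2\le1$.

**Theorem 3 (Training Data Complexity).** *Let $k\in\{0,1\}$ and $0<\epsilon\le1/4$.*

(a) *Suppose ground states in $\mathcal G$ arrive in any order, and a state is stored whenever the states already stored do not cover it. At most $C\nu_k(\epsilon)$ states are ever stored.*

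(b) *Some set of at most $C\nu_k(\epsilon)$ ground states covers all of $\mathcal G$.*

(c) *Draw $n$ training states and one test state independently from any distribution on $\mathcal G$. The test state is uncovered with probability at most $C\nu_k(\epsilon)/n$.*

*Proof.* Work in $\mathcal H^k$. Let $\Sigma=\sum_{j\le n}|\psi_j\rangle\langle\psi_j|$, summed over the first $n$ stored states. The minimum in Eq. (12) equals $\epsilon\langle\psi,(\epsilon+\Sigma)^{-1}\psi\rangle$. Storing an uncovered $\psi$ multiplies $\det(1+\Sigma/\epsilon)$ by $1+\langle\psi,(\epsilon+\Sigma)^{-1}\psi\rangle>2$. Hence

$$\log\det(1+\Sigma/\epsilon)\ge n\log2 .$$

For $l\ge0$, let $V_l$ be the sum of optimal subspaces for $\mathcal G$ at the accuracies $4^{l'-1}\epsilon$ with $l'\ge l$. These spaces decrease with $l$ and are eventually zero. By Theorem 2 and Eq. (4), the dimension $n_l$ of $V_l\ominus V_{l+1}$ is at most $C4^{-l/5}\nu_k(\epsilon)$.

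The trace of $\Sigma$ is at most $n\epsilon/4$ on $V_0^\perp$, and at most $4^ln\epsilon$ on $V_l\ominus V_{l+1}$. Apply Hadamard's inequality in a basis adapted to these spaces. Concavity of the logarithm and $\log(1+x)\le10x^{1/10}$ then give

$$n\log2\le\frac n4+\sum_{l:\,n_l>0}n_l\log\Big(1+\frac{4^ln}{n_l}\Big)\le\frac n4+Cn^{1/10}\nu_k(\epsilon)^{9/10}.$$

This proves (a). For (b), keep presenting uncovered states until none remain.

For (c), let $p_n$ be the probability in question. It is nonincreasing in $n$. In an infinite random sequence, a state not covered by all its predecessors is stored by rule (a). Thus $\sum_np_n\le C\nu_k(\epsilon)$, and so $np_n\le C\nu_k(\epsilon)$. ∎

By Eq. (2), $O(\epsilon^{-d/3})$ training states give energy error $\epsilon$ on all of $\Omega$. To achieve this, the model only has to minimize the energy over their span. Part (a) also gives an online guarantee. If the model is handed a ground state whenever its energy error exceeds $\epsilon$, it makes $O(\epsilon^{-d/3})$ such errors on any sequence of requests.

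The coefficients in Eq. (12) satisfy $\|a\|_1\le\sqrt n$. Given these coefficients and controlled circuits for the training states, a linear combination of unitaries [18] prepares the output with $O(\sqrt n)$ rounds of amplitude amplification.

## V. LIMITATIONS OF SUPERPOSITION

We now show that the rates above are optimal. The first step is to check that a cusp is present at all.

### A. Every Ground State Has a Cusp

**Lemma 3.** *Every ground state touches at least one nucleus.*

*Proof.* We use a classical sum rule. Let $\rho$ be the electron density of a ground state $\psi$. It is continuous because $\psi\in\mathcal H^2$. Let $P$ be the total momentum of all electrons, and put $v(x)=-\sum_IZ_I/|x-R_I|$. For $b\in\mathbb R^3$, the translate $\psi_b=e^{-ib\cdot P}\psi$ satisfies

$$\langle\psi_b-\psi,(H-E)(\psi_b-\psi)\rangle=\int\rho(x)\,[v(x+b)-v(x)]\,dx .$$

Average over $|b|=r$. By Newton's theorem, the right side becomes

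$$\sum_IZ_I\int_{|x|<r}\rho(R_I+x)\Big(\frac1{|x|}-\frac1r\Big)dx .$$

Divide by $r^2$ and let $r\to0$. Since $P\psi\in\mathcal H^1$, we obtain

$$\sum_{\mu=1}^3\langle P_\mu\psi,(H-E)P_\mu\psi\rangle=2\pi\sum_IZ_I\rho(R_I).$$

If $\psi$ touches no nucleus, the right side vanishes. Since $H\ge E$, this forces $(H-E)P_1\psi=0$. Differentiating the eigenvalue equation away from collisions then gives $\big(\sum_i\partial_1v(x_i)\big)\psi=0$. The prefactor is real analytic and not identically zero, so it vanishes only on a null set. Hence $\psi=0$, a contradiction. ∎

### B. The Lower Bound

A moving cusp spreads its weight over many nearly orthogonal directions, so no single vector captures much of it. The next lemma makes this quantitative.

Let $R^0$ be interior to $\Omega$, let $U\subset\Omega$ be a small closed ball of $L$ around it, and fix a patch $\chi$. Let $S$ be a set of $s\ge1$ leading nuclei that moves independently. Take either $k=0$, or $k=s=1$.

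**Lemma 4.** *Fix $\kappa>0$. Let $\psi(R)=\sum_\alpha a_\alpha(R)\phi_\alpha(R)$, with measurable coefficients bounded by $1/\kappa$, and put $u(R)=\tau_R^{-1}\chi\psi(R)$. Suppose $\|t_Su(R)\|\ge\kappa$ on a set $U'\subseteq U$ of measure at least $\kappa$. Then for all large integers $J$, every subspace $V\subset\mathcal H^k$ with $\dim V\le c\,2^{dJ}J^{s-1}$ satisfies*

$$\int_{U'}\mathrm{dist}_k(\psi(R),V)^2\,dR\ge c\,2^{-(5-2k)J}J^{s-1}.$$

*The constants depend on $\kappa$, but not otherwise on the coefficients or on $U'$.*

*Proof.* Write $\eta=2^{-(5-2k)J}J^{s-1}$. Consider the tuples $(j_I)_{I\in S}$ with $\sum_Ij_I=J$ and all $j_I\ge J/(2s)$. There are $\Theta(J^{s-1})$ of them. Let $\Pi$ be the sum, over these tuples, of the products of shell projections. Put $Y=\Pi$ if $k=0$, and $Y=\Pi\Lambda_I$ if $k=1$ and $S=\{I\}$.

The map $f\mapsto Y\chi f$ is bounded from $\mathcal H^k$ to $L^2$, uniformly in $J$. It sends $\psi(R)$ to $\tau_RYu(R)$. It therefore suffices to bound the distance of these vectors from $V'=Y\chi V$.

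*Step 1: the cusp term dominates.* The operator $1-K_S$ is a sum of products of factors $K_I$ and $1-K_I$, each with at least one factor of the second kind. Eq. (6) gives

$$\|Y(1-K_S)u(R)\|^2\le C2^{-J/(2s)}\eta. \tag{13}$$

The operators that converge weakly in Lemma 2 are uniformly bounded. Their tensor products therefore converge weakly as $\min_Ij_I\to\infty$, and the associated quadratic forms converge uniformly on compact sets. The vectors $t_Su(R)$ lie in a fixed compact set. For large $J$ and $R\in U'$, it follows that

$$\|YK_Su(R)\|^2\ge c\eta. \tag{14}$$

*Step 2: one vector captures little.* We claim that every unit vector $\phi\in L^2$ satisfies

$$\int_U|\langle\phi,\tau_RYK_Su(R)\rangle|^2\,dR\le C2^{-(5-2k+d)J}. \tag{15}$$

The coefficients $a_\alpha$ are bounded. By Theorem 1, each $t_Su_\alpha(R)$ is given on $U$ by an absolutely convergent Fourier series in $R$. So it suffices to prove Eq. (15) with $YK_Su(R)$ replaced by $z=YB_Sf$, for a fixed unit vector $f$.

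Let $\pi(p)$ be the orthogonal projection of $(P_1,\dots,P_M)\in\mathbb R^{3M}$ onto the direction space of $L$. In Fourier space, $\tau_R=e^{-ih\cdot\pi(p)}$. Thus $\langle\phi,\tau_Rz\rangle$ is the Fourier transform of the image $\mu$ of the measure $\overline{\hat\phi}\,\hat z\,dp$ under $\pi$. Bound $1_U$ by a multiple of a Gaussian and apply the Schur test over unit cubes $\square$. With the Cauchy–Schwarz inequality, this gives

$$\int_U|\langle\phi,\tau_Rz\rangle|^2\,dR\le C\sum_\square|\mu|(\square)^2\le C\sup_\square\|1_\square(\pi)z\|^2 .$$

By Eq. (7), $\hat z$ is a finite sum of terms. Each term selects one electron $i_I\in G_I$ for every $I\in S$, and its factor $\hat f$ depends only on the other momenta. Fix those other momenta.

Because $S$ moves independently, the projection onto the direction space of $L$ is injective on $\bigoplus_{I\in S}L_I$. The condition $\pi(p)\in\square$ therefore confines $(p_{i_I}^\parallel)_{I\in S}$ to a set of bounded volume. On the support of $\Pi$, Eq. (8) bounds the integral over the components $p_{i_I}^\perp$ by $C2^{-(5-2k+d)J}$. Integrating over the other momenta proves Eq. (15).

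*Step 3: conclusion.* Sum Eq. (15) over an orthonormal basis of $V'$ and use Eq. (14):

$$\int_{U'}\mathrm{dist}_0(\tau_RYK_Su(R),V')^2\,dR\ge c\eta-C2^{-(5-2k+d)J}\dim V .$$

The right side is at least $c\eta/2$ if the constant in the bound on $\dim V$ is small enough. By Eq. (13), the remaining term is negligible for large $J$. ∎

**Theorem 4 (Lower Bounds on the Training Set).** *The following hold for all sufficiently small $\epsilon$.*

(a) *Suppose that, at some regular geometry, every ground state touches a leading nucleus. Let $V$ be any space of antisymmetric $\mathcal H^1$ functions that contains, for each $R\in\Omega$, a unit vector of energy at most $E(R)+\epsilon$. Then $\dim V\ge c\,\epsilon^{-d/3}$.*

(b) *Suppose that a ground state at some regular geometry touches a set of $s\ge1$ leading nuclei that moves independently. Then*

$$w_0(\mathcal G,\epsilon)\ge c\,\epsilon^{-d/5}[\log(1/\epsilon)]^{(s-1)(1+d/5)}.$$

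*Proof.* Let $R^0$ be the regular geometry. On a small ball $U$, the range of $\mathcal P(R)$ is exactly the ground space, and the gap above it is bounded below.

(a) The gap and the form bound $H\ge-\frac12\Delta-C$ give

$$\|v-\mathcal P(R)v\|_{\mathcal H^1}^2\le C\langle v,(H(R)-E(R))v\rangle .$$

By continuity and compactness, we can choose unit vectors $v(R)\in V$, piecewise constant on $U$, with energy error at most $2\epsilon$. Then $\psi(R)=\mathcal P(R)v(R)$ has norm between $1/2$ and $1$, and $\mathrm{dist}_1(\psi(R),V)^2\le C\epsilon$.

Consider the linear map that sends a ground state to its traces $t_I\tau_R^{-1}\chi\psi$, over all patches and all leading nuclei. It is injective at $R^0$ by hypothesis. After shrinking $U$ once, independently of $\epsilon$, it is bounded below on $U$.

There are finitely many pairs $(\chi,I)$. One of them therefore meets the hypothesis of Lemma 4 with $k=s=1$ and with $\kappa$ independent of $\epsilon$. Choose $J$ so that $2^{-3J}$ is comparable to a sufficiently large constant times $\epsilon$. The lemma forces $\dim V>c2^{dJ}$, which is the claim.

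(b) Expand the given ground state in the $\phi_\alpha(R^0)$ and keep its coefficients constant in $R$. For some patch, $t_Su(R)$ stays bounded away from zero near $R^0$. Apply Lemma 4 with $k=0$, choosing $J$ so that $2^{-5J}J^{s-1}$ is comparable to a sufficiently large constant times $\epsilon$. ∎

**Corollary 1 (Sharp Rates).** *Suppose that $d_I=d$ for every nucleus, and let $\epsilon\to0$.*

(a) *The optimal number of training states for energy error $\epsilon$ on $\Omega$ is $\Theta(\epsilon^{-d/3})$.*

(b) *The optimal number for infidelity $\epsilon$ on all of $\mathcal G$ lies between $c\epsilon^{-d/5}$ and $C\nu_0(\epsilon)$.*

(c) *If also the nuclei move independently and the ground multiplicity is constant on $\Omega$, then this number and $w_0(\mathcal G,\epsilon)$ are both $\Theta(\nu_0(\epsilon))$.*

*Proof.* The upper bounds follow from Theorem 3(b) and Eq. (2). By Lemma 3, the hypotheses of Theorem 4 hold, with $s=1$ in part (b). For (c), some ground state touches $m$ nuclei. Constant multiplicity and continuity of the traces show that this persists at nearby interior geometries, which are regular. Theorem 4(b) then applies with $s=m$. ∎

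For example, the symmetric stretch of $\mathrm H_2$ has $d=1$. On a compact range of positive bond lengths, the best energy error with $n$ exact training states is $\Theta(n^{-3})$.

### C. Further Consequences

The fidelity lower bound also applies to any quantum learner that does not know how wavefunctions are encoded in its register. Such a learner cannot usefully leave the span of its data, however many copies it receives.

**Corollary 2.** *Suppose a quantum channel acts on copies of $W\psi_1,\dots,W\psi_n$ and outputs $W\psi$ with infidelity at most $\epsilon<1/2$, for every unitary $W$. Then $\psi$ is within squared distance $\epsilon$ of the span of the $\psi_j$. If one training set admits such a channel for each $\psi\in\mathcal G$, then $n\ge w_0(\mathcal G,\epsilon)$.*

*Proof.* Write $\psi=a+b$, with $a$ in the span and $b$ orthogonal to it. Choose orthogonal vectors $b_1,b_2$ of norm $\|b\|$ in the orthogonal complement of the span. Take four unitaries that fix the span pointwise and send $b$ to $\pm b_1$ and $\pm b_2$. All four give the channel the same input. The average fidelity of its output with the four targets is at most $\max(\|a\|^2,1/2)$. Hence $\|a\|^2\ge1-\epsilon$. ∎

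Nor does it help to apply a fixed circuit with bounded generators and smooth geometry-dependent angles.

**Corollary 3.** *Assume the hypotheses of Corollary 1(c). Let $W(R)$ be a unitary that is independent of $\epsilon$ and $C^\infty$ in operator norm near $\Omega$. Let $\mathcal G'$ consist of the vectors $W(R)\psi$, with $\psi$ a normalized ground state at $R\in\Omega$. Then $w_0(\mathcal G',\epsilon)=\Theta(\nu_0(\epsilon))$.*

*Proof.* After a cutoff, expand $W(R)$ and $W(R)^{-1}$ in Fourier series. Eq. (10) gives

$$w_0(\mathcal G',C\epsilon)\le\sum_\ell w_0(\mathcal G,\ell^{16}\epsilon),$$

and the same inequality with $\mathcal G$ and $\mathcal G'$ exchanged. The first inequality yields the upper bound. If $w_0(\mathcal G',\epsilon)=\eta\,\nu_0(\epsilon)$, the second yields $c\le\sum_\ell\min(\eta,C\ell^{-3})$. Hence $\eta$ is bounded below. ∎

Smoothness in operator norm is essential here. Hunziker's distortion $U_R$ is not norm continuous, and it makes each $U_R\phi_\alpha(R)$ smooth. Locally, superposition in that moving frame converges faster than any power of $n$.

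Finally, our bounds determine the entanglement spectrum between electrons and nuclei in a Born–Oppenheimer wavefunction.

**Corollary 4 (Electron–Nuclear Entanglement).** *Let $L=\mathbb R^{3M}$, and suppose the ground state $\psi_R$ is nondegenerate on $\Omega$. Let $\varphi$ be a normalized nuclear wavefunction on $\Omega$ that is continuous and nowhere zero. The squared Schmidt coefficients of $\varphi(R)\psi_R(x)$ satisfy*

$$\lambda_n=\Theta\Big(\big[n^{-1}(\log n)^{m-1}\big]^{8/3}\Big).$$

*Proof.* The tail $\Delta_n=\sum_{j>n}\lambda_j$ is the minimum of $\int|\varphi(R)|^2\,\mathrm{dist}_0(\psi_R,V)^2\,dR$ over subspaces $V$ of dimension $n$. Theorem 2 bounds it above. Lemma 4, applied with $s=m$ as in Corollary 1(c), bounds it below. Together they give

$$\Delta_n=\Theta\big(n^{-5/3}(\log n)^{8(m-1)/3}\big).$$

Since $\lambda_n$ is nonincreasing, $\lambda_{2n}\le\Delta_n/n$ and $\lambda_n\ge(\Delta_n-\Delta_{qn})/(qn)$ for every integer $q\ge2$. Take $q$ to be a large constant. ∎

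The exponent $8/3$ agrees with Sobolev's law for one electron against the others [9]. The logarithm arises because several electrons can sit on different nuclei at the same time.

## VI. CONCLUSION

We have determined how many training states are needed to generate the ground states of a fixed Coulomb molecule by superposition, on a compact region of geometries. When every nucleus moves in three dimensions, the number is $\Theta(1/\epsilon)$ for the energy and $\epsilon^{-3/5}$, up to logarithms, for the fidelity. Neither the number of atoms nor the presence of conical intersections changes these powers. Storing a state whenever the model fails is optimal up to a constant factor for the energy. Sampling from the distribution of interest gives the same dependence on $\epsilon$ at any fixed failure probability.

Several questions remain. We expect $m=\min(M,N)$ for typical molecules whose nuclei all move freely, but we have not proved this. We have also not estimated how the constants grow with the molecule, which decides when the asymptotic regime begins. Finally, it would be useful to know the optimal tradeoff between the number of training states and the cost of a circuit that implements an approximate moving frame.
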